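# Optimal Control of Strongly Monotone Variational Inequalities: a Direct Separation Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the optimality system of Bergounioux and Dietrich for the control of a variational inequality over a closed convex subset of a Hilbert space, with convex control constraints. The operator is $\mathcal C^1$ and strongly monotone in the state, uniformly in the control. The cost is Gâteaux-differentiable at the optimal pair and Lipschitz near it. The proof rests on one monotonicity estimate and one separation of convex sets. It gives the strong variant of the system without the lower semicontinuity assumption made by these authors.

**Keywords:** Variational Inequalities, Optimal Control, Optimality Conditions, Separation of Convex Sets.

**AMS subject classification.** 49J40, 49K27

## 1. Introduction.

This paper deals with first-order conditions for the optimal control of a variational inequality. The usual obstruction is that the state does not depend differentiably on the control. Mignot [8] and Mignot and Puel [9] get around it with a conical derivative, which is available for polyhedric constraint sets. Barbu [1] approximates the inequality by equations. For strongly monotone operators, Shi [12] and Liu and Rubio [6] use penalization, and Ye [15] obtains conditions written with Mordukhovich coderivatives.

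Bergounioux and Dietrich [2] treat a nonlinear operator, an arbitrary closed convex set and convex control constraints. They differentiate a regularized gap function, penalize it and apply Ekeland's principle. They then prove strong convergence of the approximate minimizers, bound the approximate adjoint states and pass to the limit along moving sets of test vectors. Their main result has a weak variant [2, Theorem 4.3] and, when these sets are lower semicontinuous, a strong variant [2, Corollary 4.1].

We prove both variants without any of these steps, and without generalized derivatives. Let $\xi^*$ be the value of the operator at the optimal pair, and let $F$ be the face of the constraint set on which $\xi^*$ is minimal. The same face minimizes every nonnegative multiple of $\xi^*$. So one may move the state in $F$, rescale $\xi^*$ and move the control, all independently. Strong monotonicity bounds the distance to the true state by the residual this creates. To first order, the bound says that a convex set misses an open convex cone. The adjoint state is the slope of a separating hyperplane.

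The tools are classical. Turning an error bound into an exact penalty is Clarke's principle [3, Proposition 2.4.3]. It was applied to variational inequality constraints by Luo, Pang and Ralph [7] and by Ye, Zhu and Zhu [16]. Restricting a complementarity relation to a convex piece is the idea behind the piecewise and tightened programs of [7, 11, 13]. In infinite dimensions such programs may have no multipliers, as Harder and Wachsmuth show [4, Example 4.8]. Adjoint states have also been obtained from Lipschitz estimates for the conical derivative, when the control is unconstrained; see [8] and [14, Section 6]. Our contribution is to observe that the error bound on the single convex piece $F\times\mathbb R_+\xi^*$ yields the whole system of [2].

Section 2 states the assumptions, and Section 3 contains the proof. In Section 4 we check that the theorem of [2] is a special case, and we apply the result to the obstacle problem.

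## 2. Setting the problem.

Let $V$ and $U$ be real Hilbert spaces, and let $K\subset V$ and $U_{ad}\subset U$ be nonempty, closed and convex. We write $\langle\cdot,\cdot\rangle$ for duality products, $\Lambda:V\to V'$ for the Riesz isomorphism and $P_K$ for the projection onto $K$. Given $T:V\times U\to V'$, the state $y$ and the control $v$ are linked by

$$y\in K,\qquad \langle T(y,v),k-y\rangle\ge 0\quad\forall k\in K. \tag{2.1}$$

For any $\alpha>0$, the characterization of the projection shows that (2.1) is equivalent to

$$y=P_K\big(y-\alpha\Lambda^{-1}T(y,v)\big). \tag{2.2}$$

For $J:V\times U\to\mathbb R\cup\{+\infty\}$, the control problem is

$$\min\,\{\,J(y,v)\mid v\in U_{ad},\ (y,v)\text{ satisfies (2.1)}\,\}. \tag{$\mathcal P$}$$

We fix a local solution $x^*=(y^*,v^*)$ of $(\mathcal P)$, set $\xi^*=T(x^*)$, and assume the following.

- **(A1)** $T$ is continuously Fréchet-differentiable.
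- **(A2)** There is $\mu>0$ such that
$$\langle T(y,v)-T(z,v),y-z\rangle\ge\mu\|y-z\|^2\qquad\forall y,z\in K,\ \forall v\in U_{ad}.$$
- **(A3)** $J$ is Gâteaux-differentiable at $x^*$. It is finite and Lipschitz near $x^*$, with constant $L>0$.

These conditions follow from the hypotheses of [2], as we verify in Section 4.1.

We need to know that controls near $v^*$ have a state. This is standard, and we include the contraction argument of Lions and Stampacchia [5] for completeness.

**LEMMA 2.1.** *Assume (A1) and (A2). Then (2.1) has a solution for every $v\in U_{ad}$ close enough to $v^*$.*

*Proof.* By (A1) there are $r>0$ and $M>\mu$ such that, for $v$ near $v^*$, the map $T(\cdot,v)$ is $M$-Lipschitz on $D=\{y\in K\mid \|y-y^*\|\le r\}$. Let $\Phi_v(y)$ be the right-hand side of (2.2) with $\alpha=\mu/M^2$. Since $P_K$ is nonexpansive, (A2) gives, for $y,z\in D$,

$$\|\Phi_v(y)-\Phi_v(z)\|^2\le(1-2\alpha\mu+\alpha^2M^2)\|y-z\|^2=\theta^2\|y-z\|^2,$$

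where $\theta=(1-\mu^2/M^2)^{1/2}<1$. As $\Phi_{v^*}(y^*)=y^*$, we have $\|\Phi_v(y^*)-y^*\|\le(1-\theta)r$ for $v$ near $v^*$. Then $\Phi_v$ is a contraction of $D$ into itself, and its fixed point solves (2.2). ∎

## 3. The separation method.

### 3.1. A first-order inequality.

Set

$$F=\{z\in K\mid\langle\xi^*,z-y^*\rangle=0\},\qquad N=\{\lambda\xi^*\mid\lambda\ge0\}.$$

These sets are convex, with $y^*\in F\subset K$ and $\xi^*\in N$. For $z\in F$ and $k\in K$ we have $\langle\xi^*,k-z\rangle=\langle\xi^*,k-y^*\rangle\ge0$. Hence

$$\langle\eta,k-z\rangle\ge0\qquad\forall\eta\in N,\ \forall z\in F,\ \forall k\in K. \tag{3.1}$$

For $x=(z,u)\in F\times U_{ad}$ and $\eta\in N$, define the linearized residual and the linearized cost by

$$w=T'(x^*)(x-x^*)-(\eta-\xi^*),\qquad j=J'(x^*)(x-x^*). \tag{3.2}$$

Let $C\subset V'\times\mathbb R$ be the set of all such pairs $(w,j)$. It is an affine image of $F\times U_{ad}\times N$, so it is convex. It also contains $(0,0)$.

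**LEMMA 3.1.** *Assume (A1)–(A3). Then $j\ge-\frac L\mu\|w\|$ for every $(w,j)\in C$.*

*Proof.* Let $(w,j)$ be given by (3.2). For small $t>0$ set

$$(z_t,u_t,\eta_t)=(1-t)(y^*,v^*,\xi^*)+t(z,u,\eta)\in F\times U_{ad}\times N,$$

and let $y_t$ be a state for the control $u_t$ (Lemma 2.1). By (2.1) and (3.1),

$$\langle T(y_t,u_t),z_t-y_t\rangle\ \ge\ 0\ \ge\ \langle\eta_t,z_t-y_t\rangle .$$

So (A2) gives

$$\mu\|z_t-y_t\|^2\le\langle T(z_t,u_t)-T(y_t,u_t),z_t-y_t\rangle\le\langle T(z_t,u_t)-\eta_t,z_t-y_t\rangle .$$

Since $T(z_t,u_t)-\eta_t=tw+o(t)$, it follows that

$$\|z_t-y_t\|\le\frac t\mu\|w\|+o(t).$$

In particular, the feasible pair $(y_t,u_t)$ tends to $x^*$. Optimality and (A3) now give, for small $t$,

$$0\le J(y_t,u_t)-J(x^*)\le J(z_t,u_t)-J(x^*)+L\|z_t-y_t\|\le t\Big(j+\frac L\mu\|w\|\Big)+o(t).$$

Divide by $t$ and let $t\to0$. ∎

### 3.2. The optimality system.

We use the Hahn–Banach theorem in the following form [10, Theorem 3.4(a)]. If $O$ and $C$ are disjoint nonempty convex subsets of a real normed space and $O$ is open, then some continuous linear form $\ell$ satisfies $\ell(a)<\ell(b)$ for all $a\in O$ and $b\in C$.

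**THEOREM 3.1.** *Let $x^*=(y^*,v^*)$ be a local solution of $(\mathcal P)$ and assume (A1)–(A3). Then there exists $q^*\in V$ such that*

$$\langle J'_v(x^*)-T'_v(x^*)^*q^*,\,u-v^*\rangle\ge0\qquad\forall u\in U_{ad}, \tag{3.3a}$$

$$\langle J'_y(x^*)-T'_y(x^*)^*q^*,\,z-y^*\rangle\ge0\qquad\forall z\in K\text{ with }\langle T(x^*),z-y^*\rangle=0, \tag{3.3b}$$

$$\langle T(x^*),q^*\rangle=0. \tag{3.3c}$$

*Proof.* By Lemma 3.1, $C$ does not meet the open convex cone

$$O=\{(w,j)\in V'\times\mathbb R\mid j<-\tfrac L\mu\|w\|\}.$$

Since $V$ is reflexive, a form separating $O$ from $C$ can be written $\ell(w,j)=\beta j-\langle w,q^*\rangle$, with $\beta\in\mathbb R$ and $q^*\in V$. Comparing $(0,-1)\in O$ with $(0,0)\in C$ gives $\beta>0$, so we may take $\beta=1$. As $(0,0)$ lies in the closure of $O$, we have $\ell\ge0$ on $C$. This means that

$$J'(x^*)(x-x^*)-\langle T'(x^*)(x-x^*),q^*\rangle+\langle\eta-\xi^*,q^*\rangle\ge0 \tag{3.4}$$

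for all $x\in F\times U_{ad}$ and $\eta\in N$.

With $\eta=\xi^*$, the choices $x=(y^*,u)$ and $x=(z,v^*)$ give (3.3a) and (3.3b). With $x=x^*$, the choices $\eta=0$ and $\eta=2\xi^*$ give (3.3c). ∎

**REMARK 3.1.** Up to (3.4), we used only that $F\subset K$ and $N\subset V'$ are convex, contain $y^*$ and $\xi^*$ respectively, and satisfy (3.1). So (3.4) holds for every such pair of sets, with a multiplier that may depend on the pair.

## 4. Applications and Examples.

### 4.1. The theorem of Bergounioux and Dietrich.

The hypotheses of [2, Theorem 4.3] include the following.

1. $T$ is continuously Fréchet-differentiable.
2. $J$ is proper, convex, lower semicontinuous and Gâteaux-differentiable.
3. For some $\nu>0$, either (A2) holds with $\mu=\nu/2$, or there is $R>0$ such that
$$\langle T'_y(y,v)d,d\rangle\ge\frac\nu2\|d\|^2\qquad\forall(y,v)\in K\times U_{ad},\ \forall d\in V\text{ with }\|d\|\ge R. \tag{4.1}$$

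The conclusion there is written with the sets

$$\mathcal A(y,v)=\{z\in K\mid\langle\alpha T(y,v)+\Lambda(y_K-y),z-y\rangle\le0\},$$

where $(y,v)\in K\times U_{ad}$, $\alpha>0$ and $y_K=P_K(y-\alpha\Lambda^{-1}T(y,v))$. A point $z$ belongs to $\liminf_{x\to x^*}\mathcal A(x)$ if, for every sequence $x_n\to x^*$ in $K\times U_{ad}$, it is a limit of points $z_n\in\mathcal A(x_n)$.

The *weak variant* consists of (3.3a), (3.3c) and the inequality in (3.3b) for $z$ in this lower limit. The *strong variant* is the system (3.3), which [2] obtains when $\mathcal A$ is lower semicontinuous at $x^*$.

**COROLLARY 4.1.** *Assume 1–3 and let $x^*$ be a solution of $(\mathcal P)$. Then there exists $q^*\in V$ that satisfies the strong variant and, for every $\alpha>0$, the weak variant.*

*Proof.* Condition 1 is (A1). If (4.1) holds, it holds for all $d\in V$ by homogeneity. Taking $d=y-z$ and integrating along the segment $[z,y]\subset K$ gives (A2) with $\mu=\nu/2$.

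For (A3), consider the set of $d\in V\times U$ such that both $J(x^*+d)$ and $J(x^*-d)$ are at most $J(x^*)+1$. It is closed, convex and symmetric, and Gâteaux-differentiability makes it absorbing. By Baire's theorem it is a neighborhood of $0$. A convex function that is finite and bounded above near a point is Lipschitz near that point [3, Proposition 2.2.6]. So (A3) holds, and Theorem 3.1 gives the strong variant.

Finally, let $x_n=(y_n,v_n)\to x^*$ and $z_n\to z$, with $z_n\in\mathcal A(x_n)$. By (2.2) and continuity, $(y_n)_K-y_n\to0$. Hence $z\in K$ and $\langle\xi^*,z-y^*\rangle\le0$. The reverse inequality is (2.1), so $z\in F$. Thus $\liminf_{x\to x^*}\mathcal A(x)\subset F$, and the weak variant follows. ∎

**REMARK 4.1.** Corollary 4.1 contains Theorem 4.3, Corollary 4.1 and Theorem 5.1 of [2]. It needs no weak-to-strong continuity of $T$, no lower bound on $J$ or $\alpha$, no lower semicontinuity of $\mathcal A$ and no interior point of $K$. In [2] the multiplier is written $q^*=\alpha p^*$ because it is constructed from a penalizing sequence. That sequence does not appear in the optimality system, and we make no claim about it.

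### 4.2. An example without lower semicontinuity.

Removing the assumption on $\mathcal A$ is a real gain. Take

$$V=U=U_{ad}=\mathbb R^2,\quad K=\mathbb R_+^2,\quad T(y,v)=y-v,\quad J(y,v)=|y|^2+|v-(-1,0)|^2 .$$

The solution is $y^*=0$, $v^*=(-1,0)$. Here $\xi^*=(1,0)$ and $\mathcal A(x^*)=F=\{0\}\times\mathbb R_+$. For $y=0$ and $v=(-1,-\varepsilon)$ with $\varepsilon>0$, we find $y_K=0$ and

$$\mathcal A(y,v)=\{z\in\mathbb R^2_+\mid z_1+\varepsilon z_2\le0\}=\{0\}.$$

So $\mathcal A$ is not lower semicontinuous at $x^*$. The weak variant tests the adjoint inequality only at $z=y^*$, whereas (3.3b) tests it on a half-line.

In this example $K$ has interior points and $T(x^*)\ne0$. These two properties therefore do not imply lower semicontinuity, contrary to a step in the proof of [2, Theorem 5.1]. The statement of that theorem remains true, by Corollary 4.1.

### 4.3. The linear obstacle problem.

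Let $\Omega\subset\mathbb R^n$ be bounded and open. Take $V=H_0^1(\Omega)$, $U=U_{ad}=L^2(\Omega)$ and $K=\{y\in V\mid y\ge\varphi\text{ a.e.}\}$, with $\varphi\in V$. Let $A:V\to V'$ be linear, continuous and coercive, and set

$$T(y,v)=Ay-v-f,\qquad J(y,v)=\tfrac12\|y-y_d\|_{L^2}^2+\tfrac\rho2\|v-v_d\|_{L^2}^2,$$

with $f,y_d,v_d\in L^2(\Omega)$ and $\rho>0$. Then (A1)–(A3) hold.

Section 5.3 of [2] points out that its method misses part of the conditions of Mignot and Puel [9], including the sign of the adjoint state on the contact set. Remark 3.1 recovers them. Define the critical cone

$$S=\overline{\mathbb R_+(K-y^*)}\cap\ker\xi^*,$$

with the closure taken in $V$. For this application only, we use Mignot's theorem [8] that $K$ is polyhedric: the set $\mathbb R_+(K-y^*)\cap\ker\xi^*$ is dense in $S$.

**COROLLARY 4.2** (Mignot–Puel [9]). *In this setting, let $(y^*,v^*)$ be a local solution of $(\mathcal P)$. Then $q^*=-\rho(v^*-v_d)$ belongs to $S$, and*

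$$(y^*-y_d,d)_{L^2}-\langle Ad,q^*\rangle\ge0\qquad\forall d\in S. \tag{4.2}$$

*Proof.* As $U_{ad}=U$, relation (3.3a) reads $q^*=-\rho(v^*-v_d)$. Relation (3.3b) gives the inequality in (4.2) on $\mathbb R_+(F-y^*)=\mathbb R_+(K-y^*)\cap\ker\xi^*$, and hence on $S$ by density.

Now apply Remark 3.1 to the sets $\{y^*\}$ and

$$N_0=\{\eta\in V'\mid\langle\eta,k-y^*\rangle\ge0\ \ \forall k\in K\}.$$

The new multiplier also satisfies (3.3a), so it equals $q^*$. Then (3.4) at $x=x^*$, together with (3.3c), gives $\langle\eta,q^*\rangle\ge0$ for all $\eta\in N_0$. By the bipolar theorem, $q^*\in\overline{\mathbb R_+(K-y^*)}$. With (3.3c), this gives $q^*\in S$. ∎
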